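# A Short Proof of the Composition Theorem for Automated Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Engel and Herlihy showed that fee-free automated market makers (AMMs) that are twice differentiable, strictly increasing and strictly convex are closed under sequential and parallel composition. They also showed that AMMs that are stable for a common valuation have a stable composite. We give one short proof for both operators, in every dimension. As in their work, hidden assets move as a fixed basket and parallel trades are split in fixed proportions. Each operator then joins two AMMs through a single hidden number. Stability follows by adding two inequalities, and the monotonicity and strict convexity of the composite follow from stability.

## 1 Introduction

Much of the trading in decentralized finance is done against *automated market makers*. An AMM holds reserves of several assets and accepts any trade that keeps those reserves on a fixed surface. One trade often passes through several AMMs, so it matters whether a combination of AMMs behaves like a single one.

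Take two constant-product AMMs, each holding one unit of each of its two assets. If the first trades $X$ for $Y$ and the second trades $Y$ for $Z$, we can run them in sequence. After $s$ units of $Y$ have passed from the first to the second, the visible reserves $x,z$ satisfy

$$x(1-s)=1,\qquad (1+s)z=1.$$

If both trade $X$ for $Z$, we can run them in parallel, giving each half of a deposit $x$. When they hold $z$ units of $Z$ between them, of which the second holds $s$,

$$(1+x/2)(z-s)=1,\qquad (1+x/2)\,s=1.$$

The two systems have the same shape. There is one hidden number $s$, and increasing it takes from the first AMM and gives to the second.

Engel and Herlihy [1] define both operators for any number of assets. Their main result is that the composite is an AMM, and that it offers no arbitrage at given market prices if its components offer none. Their development (§§5.2, 6 and 7) takes sixteen lemmas and theorems, which include four verifications of the defining properties and seven stability statements. Can the common shape do all of this work at once?

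We show that it can, under the hypotheses of [1], which Section 3 recalls.

- Both operators, including the step that bundles several assets into a basket, are instances of one construction, which we call a *coupling*. Three short lemmas and one theorem treat it, and each operator is then handled by substitution.
- We prove stability first and deduce closure from it. Because only one number is hidden, the prices of the two components can be rescaled to agree on it at every state. The stability inequality therefore holds at every state, and it gives monotonicity and strict convexity together.
- The argument also covers three points not checked in [1]: the composite has a defining function on the whole positive orthant, its upper contour sets are closed, and closure under parallel composition holds beyond two assets.

Sections 2 and 3 give notation and definitions. Section 4 treats couplings, and Sections 5 and 6 specialize to the two operators. Section 7 records some consequences, Section 8 discusses earlier work, and Section 9 concludes.

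## 2 Model

We write vectors in bold and compare them coordinatewise. Thus $\mathbf x>\mathbf 0$ means that every coordinate is positive, and $\mathbf x\lneq\mathbf y$ means $\mathbf x\le\mathbf y$ and $\mathbf x\ne\mathbf y$. The all-ones vector is $\mathbf 1$, and $*$ is the coordinatewise product. A set is *strictly convex* if the open segment between any two of its points lies in its interior.

We use two facts from calculus about a twice-differentiable map $F$.

- *Lagrange's condition.* If $F$ is real-valued, $\mathbf a$ locally minimizes $\mathbf v\cdot\mathbf u$ subject to $F(\mathbf u)=0$, and $\nabla F(\mathbf a)\ne\mathbf 0$, then $\mathbf v$ is a multiple of $\nabla F(\mathbf a)$.
- *The implicit function theorem.* Near a zero of $F(\mathbf x,\mathbf y)$ at which the Jacobian $F_{\mathbf y}$ is invertible, the zeros form the graph of a twice-differentiable function $\mathbf y(\mathbf x)$. (The usual $C^1$ theorem gives the derivative $-F_{\mathbf y}^{-1}F_{\mathbf x}$, which is differentiable.)

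## 3 Definitions

Following [1], an *AMM* is a function $A:\mathbb R^n_{>0}\to\mathbb R$ with the three properties below. Its zeros are its *states*, and we assume that there is at least one. We write $\operatorname{upper}(A)=\{A\ge0\}$.

- **Convexity.** For each $c\ge0$, the set $\{A\ge c\}$ is closed in $\mathbb R^n$ and strictly convex.
- **Monotonicity.** $A$ is strictly increasing in each coordinate.
- **Smoothness.** $A$ is twice differentiable, and so is its state space: near each state, $A$ has the same sign as a twice-differentiable function with nonzero gradient. We call such a function a *local equation*.

By monotonicity, the last coordinate of a state is a function $f$ of the others, called the *explicit form* of $A$. Engel and Herlihy require a twice-differentiable state space [1, §2.1] and work throughout with a twice-differentiable $f$ [1, §3.2]. In their notation, $u_n-f(u_1,\dots,u_{n-1})$ is a local equation.

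A *valuation* is a vector $\mathbf v>\mathbf 0$. A state is *stable* for $\mathbf v$ if it minimizes $\mathbf v\cdot\mathbf u$ over all states $\mathbf u$. Scaling $\mathbf v$ changes nothing, so we do not normalize it to have sum $1$.

**Lemma 1.** *Let $\boldsymbol\alpha$ be the gradient of a local equation at a state $\mathbf a$. Then $\boldsymbol\alpha>\mathbf 0$, and*

$$\boldsymbol\alpha\cdot(\mathbf u-\mathbf a)>0\qquad\text{for all }\mathbf u\in\operatorname{upper}(A),\ \mathbf u\ne\mathbf a.\tag{1}$$

*The valuations for which $\mathbf a$ is stable are exactly the positive multiples of $\boldsymbol\alpha$.*

*Proof.* The segment from $\mathbf a$ to $\mathbf u$ lies in $\operatorname{upper}(A)$, so differentiating the local equation along it gives $\boldsymbol\alpha\cdot(\mathbf u-\mathbf a)\ge0$. Thus $\operatorname{upper}(A)$ lies in a closed half-space, and its interior lies in the open one. The interior contains $(\mathbf a+\mathbf u)/2$, which gives (1). Taking $\mathbf u-\mathbf a$ to be a standard basis vector gives $\boldsymbol\alpha>\mathbf 0$. The last claim follows from (1) and Lagrange's condition. ∎

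## 4 Operators

### 4.1 Virtualization

Engel and Herlihy treat a block of assets as a single asset by fixing a *basket* $\mathbf w>\mathbf 0$. If $A$ is in state $(\mathbf a,\mathbf c)$, subtract from $\mathbf c$ the largest multiple of $\mathbf w$ that leaves a *residue* $\mathbf r\ge\mathbf 0$, and put

$$(A|\mathbf w)(\mathbf x,z)=A(\mathbf x,\mathbf r+z\mathbf w).$$

Since $\mathbf r$ has a zero coordinate,

$$\mathbf r+z\mathbf w>\mathbf 0\iff z>0.\tag{2}$$

For a block of one asset and $\mathbf w=1$, we have $A|\mathbf w=A$. We need no further facts about virtualization.

### 4.2 Coupling

Let $A$ and $B$ be AMMs whose reserves depend affinely on a visible vector $\mathbf x\in\mathbb R^d$ and a hidden number $s$:

$$\mathbf u_A(\mathbf x,s)=\mathbf k_A+P\mathbf x-s\mathbf p,\qquad \mathbf u_B(\mathbf x,s)=\mathbf k_B+Q\mathbf x+s\mathbf q,\qquad \mathbf p,\mathbf q\gneq\mathbf 0.$$

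Call $(\mathbf x,s)$ *feasible* if $\mathbf u_A\in\operatorname{upper}(A)$ and $\mathbf u_B\in\operatorname{upper}(B)$, and *tight* if both are states. Put

$$K=\{\mathbf x:(\mathbf x,s)\text{ is feasible for some }s\},\qquad S=\{\mathbf x:(\mathbf x,s)\text{ is tight for some }s\}.$$

**Definition.** These data form a *coupling* if $S$ is nonempty, the reserves $(\mathbf u_A,\mathbf u_B)$ determine $\mathbf x$, and positive reserves force $\mathbf x>\mathbf 0$. The coupling is *monotone* if the matrices $P$ and $Q$ have nonnegative entries.

We will show that for a monotone coupling, $S$ is the state space of an AMM. We begin with stability.

**Lemma 2.** *In any coupling, let $(\mathbf x,s)$ be tight, with $\mathbf u_A$ stable for $\boldsymbol\alpha$ and $\mathbf u_B$ stable for $\boldsymbol\beta$. If $\boldsymbol\alpha\cdot\mathbf p=\boldsymbol\beta\cdot\mathbf q$, then $\boldsymbol\gamma=P^{\mathsf T}\boldsymbol\alpha+Q^{\mathsf T}\boldsymbol\beta$ satisfies*

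$$\boldsymbol\gamma\cdot(\mathbf x'-\mathbf x)>0\qquad\text{for all }\mathbf x'\in K,\ \mathbf x'\ne\mathbf x.\tag{3}$$

*Proof.* Let $(\mathbf x',s')$ be feasible, with reserves $\mathbf u_A',\mathbf u_B'$. The terms in $s'-s$ cancel, so

$$\boldsymbol\gamma\cdot(\mathbf x'-\mathbf x)=\boldsymbol\alpha\cdot(\mathbf u_A'-\mathbf u_A)+\boldsymbol\beta\cdot(\mathbf u_B'-\mathbf u_B).$$

By Lemma 1 both terms are nonnegative. Since $\mathbf x'\ne\mathbf x$, at least one reserve vector has changed, and its term is positive. ∎

For the rest of this section the coupling is monotone, so increasing $\mathbf x$ preserves feasibility. Lemma 2 applies at *every* tight pair: by Lemma 1, we can scale the two local equations so that their gradients satisfy

$$\boldsymbol\alpha\cdot\mathbf p=\boldsymbol\beta\cdot\mathbf q=1.\tag{4}$$

Hence every $\mathbf x\in S$ has a vector $\boldsymbol\gamma$ satisfying (3). Taking $\mathbf x'-\mathbf x$ to be a standard basis vector shows that $\boldsymbol\gamma>\mathbf 0$.

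The composite's defining function will be the height above $S$ in the direction $\mathbf 1$. In the first example of the introduction, this is $\frac12\big(x+z-1-\sqrt{(x-z)^2+1}\big)$.

**Lemma 3.** *In a monotone coupling, for each $\mathbf x\in\mathbb R^d$ there is exactly one number $\lambda=C(\mathbf x)$ with $\mathbf x-\lambda\mathbf 1\in S$.*

*Proof.* By (3) and $\boldsymbol\gamma>\mathbf 0$, no point of $S$ lies below another. This gives uniqueness.

For existence, choose $\lambda_0$ so that $\mathbf x-\lambda_0\mathbf 1$ lies above some point of $S$. The pairs $(\lambda,s)$ with $\lambda\ge\lambda_0$ and $(\mathbf x-\lambda\mathbf 1,s)$ feasible form a nonempty closed set. This set is bounded: positive reserves force $\lambda<\min_i x_i$, and then $\mathbf u_A>\mathbf 0$ bounds $s$ above and $\mathbf u_B>\mathbf 0$ bounds it below. Take a pair with $\lambda$ largest.

Suppose that one of $A(\mathbf u_A)$ and $B(\mathbf u_B)$ is positive there. A small change of $s$ in favor of the other AMM makes both positive, and then $\lambda$ can be increased, a contradiction. So $(\mathbf x-\lambda\mathbf 1,s)$ is tight. ∎

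**Theorem 1.** *For a monotone coupling, the restriction of $C$ to $\mathbb R^d_{>0}$ is an AMM with state space $S$.*

*Proof.* By definition, $\{C=0\}=S$. Fix $\mathbf x\in\mathbb R^d$, let $\lambda=C(\mathbf x)$, and choose $s$ with $(\mathbf x-\lambda\mathbf 1,s)$ tight. At this pair take local equations $\tilde A,\tilde B$ scaled as in (4), with the corresponding $\boldsymbol\gamma>\mathbf 0$.

*Smoothness.* Near $(\mathbf x,\lambda,s)$, tightness is the system

$$\tilde A\big(\mathbf u_A(\mathbf x-\lambda\mathbf 1,s)\big)=0,\qquad \tilde B\big(\mathbf u_B(\mathbf x-\lambda\mathbf 1,s)\big)=0.$$

Its Jacobian determinant in $(\lambda,s)$ is

$$\det\begin{pmatrix}-\boldsymbol\alpha\cdot P\mathbf 1&-1\\-\boldsymbol\beta\cdot Q\mathbf 1&1\end{pmatrix}=-\boldsymbol\gamma\cdot\mathbf 1\ne0.$$

So it has a twice-differentiable local solution, whose $\lambda$-component is $C$ by the uniqueness in Lemma 3. Since $C(\mathbf x+\mu\mathbf 1)=C(\mathbf x)+\mu$, the gradient of $C$ never vanishes, and $C$ is its own local equation.

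*Monotonicity and convexity.* If $C(\mathbf x')\ge\lambda$, then $\mathbf x'-\lambda\mathbf 1$ lies above a point of $S$, and hence in $K$. So (3), applied at $\mathbf x-\lambda\mathbf 1$, shows that

$$\mathbf x'\ne\mathbf x\ \text{ and }\ \boldsymbol\gamma\cdot(\mathbf x'-\mathbf x)\le0\quad\Longrightarrow\quad C(\mathbf x')<C(\mathbf x).$$

The hypothesis holds for every $\mathbf x'\lneq\mathbf x$, so $C$ is strictly increasing. It also holds for at least one endpoint of any open segment through $\mathbf x$. If both endpoints lie in $\{C\ge c\}$, then $C(\mathbf x)>c$, so $\mathbf x$ is interior to that set.

Finally, $\{C\ge c\}$ is closed in $\mathbb R^d$ by continuity. For $c\ge0$ it lies in $K\subseteq\mathbb R^d_{>0}$, so restricting $C$ does not change it. ∎

## 5 Sequential Composition

Let $A$ be in state $(\mathbf a,\mathbf c)$ and $B$ in state $(\mathbf d,\mathbf b)$, where $\mathbf c$ and $\mathbf d$ are their reserves of the shared, hidden assets. Fix a basket $\mathbf w$ of those assets.

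In the composite $(A|\mathbf w)\otimes(B|\mathbf w)$ of [1, §6], a trader moves the visible reserves of $A$ from $\mathbf a$ to $\mathbf x$. This releases $s=f(\mathbf a)-f(\mathbf x)$ baskets to $B$, where $f$ is the explicit form of $A|\mathbf w$. The states of the composite are therefore the pairs $(\mathbf x,\mathbf y)$ such that, for some $s$,

$$A(\mathbf x,\ \mathbf c-s\mathbf w)=0,\qquad B(\mathbf d+s\mathbf w,\ \mathbf y)=0.\tag{5}$$

This is many-to-many composition. One-to-one and many-to-one composition are the cases with one hidden asset and $\mathbf w=1$.

**Theorem 2.** *For any such AMMs and any basket $\mathbf w>\mathbf 0$, the set defined by (5) is the state space of an AMM. If $(\mathbf a,\mathbf c)$ is stable for $(\mathbf v,\mathbf v_0)$ and $(\mathbf d,\mathbf b)$ is stable for $(\mathbf v_0,\mathbf v')$, then $(\mathbf a,\mathbf b)$ is the unique stable state of the composite for $(\mathbf v,\mathbf v')$.*

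*Proof.* In (5) we have

$$P(\mathbf x,\mathbf y)=(\mathbf x,\mathbf 0),\quad Q(\mathbf x,\mathbf y)=(\mathbf 0,\mathbf y),\quad \mathbf p=(\mathbf 0,\mathbf w),\quad \mathbf q=(\mathbf w,\mathbf 0).$$

The visible coordinates are among the reserves, and $(\mathbf a,\mathbf b)$ is tight with $s=0$. So this is a monotone coupling, and Theorem 1 applies.

For stability, apply Lemma 2 with $\boldsymbol\alpha=(\mathbf v,\mathbf v_0)$ and $\boldsymbol\beta=(\mathbf v_0,\mathbf v')$. Here $\boldsymbol\alpha\cdot\mathbf p=\mathbf v_0\cdot\mathbf w=\boldsymbol\beta\cdot\mathbf q$ and $\boldsymbol\gamma=(\mathbf v,\mathbf v')$. ∎

The many-to-many stability theorem of [1, §6.3] is the case $\mathbf w=\mathbf v_0$.

## 6 Parallel Composition

Now let $A$ and $B$ trade the same assets, divided into two blocks, with $m$ assets in the first. Let their states be $(\mathbf a,\mathbf c)$ and $(\mathbf b,\mathbf d)$. Virtualize the second block with a basket $\mathbf w$, obtaining residues $\mathbf r,\mathbf r'$ and explicit forms $f,g$.

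For a fixed split $\mathbf t$, the composite $(A|\mathbf w)\,\|\,(B|\mathbf w)$ of [1, §7] is the graph of

$$h(\mathbf x)=f(\mathbf a+\mathbf t*\mathbf x)+g\big(\mathbf b+(\mathbf 1-\mathbf t)*\mathbf x\big).$$

Call the second summand $s$. Then $(\mathbf x,z)$ is a state exactly when, for some $s$,

$$A\big(\mathbf a+\mathbf t*\mathbf x,\ \mathbf r+(z-s)\mathbf w\big)=0,\qquad B\big(\mathbf b+(\mathbf 1-\mathbf t)*\mathbf x,\ \mathbf r'+s\mathbf w\big)=0.\tag{6}$$

The net deposit $\mathbf x$ can be negative. To place the states in the positive orthant, we record the total reserves $\bar{\mathbf x}=\mathbf a+\mathbf b+\mathbf x$ instead. This change of origin affects no trade.

**Theorem 3.** *Let $A,B$ be AMMs as above, and let $\mathbf w>\mathbf 0$ be any basket.*

1. *For $\mathbf t\in[0,1]^m$, the set defined by (6), in the coordinates $(\bar{\mathbf x},z)$, is the state space of an AMM.*
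2. *If $(\mathbf a,\mathbf c)$ and $(\mathbf b,\mathbf d)$ are both stable for $(\mathbf v,\mathbf v')$, then for every $\mathbf t\in\mathbb R^m$ the initial state $\mathbf x=\mathbf 0$, $z=h(\mathbf 0)$ is the unique stable state of the composite for $(\mathbf v,\ \mathbf v'\cdot\mathbf w)$.*

*Proof.* In (6) we have

$$P(\bar{\mathbf x},z)=(\mathbf t*\bar{\mathbf x},\ z\mathbf w),\quad Q(\bar{\mathbf x},z)=((\mathbf 1-\mathbf t)*\bar{\mathbf x},\ \mathbf 0),\quad \mathbf p=\mathbf q=(\mathbf 0,\mathbf w).$$

The first blocks of the reserves sum to $\bar{\mathbf x}$. The second blocks determine $z-s$ and $s$, and by (2) both numbers are positive when the reserves are. The initial state is tight with $s=g(\mathbf b)$. So this is a coupling for every $\mathbf t$, and it is monotone for $\mathbf t\in[0,1]^m$. Theorem 1 gives the first claim.

For the second, apply Lemma 2 with $\boldsymbol\alpha=\boldsymbol\beta=(\mathbf v,\mathbf v')$, for which $\boldsymbol\gamma=(\mathbf v,\ \mathbf v'\cdot\mathbf w)$. ∎

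Taking $\mathbf w=\mathbf v'$ gives the valuation $(\mathbf v,\|\mathbf v'\|_2^2)$ in the last theorem of [1, §7]. Theorems 2 and 3 together are the composition theorem. Since each composite satisfies the full definition of an AMM, they can be applied repeatedly.

## 7 Consequences

The proof is complete. This section connects it to the other formulations in [1].

**Explicit forms.** Engel and Herlihy describe a composite by the function $z-h$, where $h$ is its explicit form. The properties they check hold for the explicit form $h$ of any AMM.

Indeed, lowering the last coordinate of a point of the closed set $\operatorname{upper}(A)$ eventually reaches a state. So the domain of $h$ is a projection of that set, and is convex. By Lemma 1 and the implicit function theorem, the domain is open and $h$ is twice differentiable. For the local equation $z-h$, Lemma 1 says that $\nabla h<\mathbf 0$ and that $h$ lies strictly above each tangent plane away from the point of contact. Thus $h$ is strictly decreasing and strictly convex.

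We used $C$ because the domain of $h$ need not be an orthant. For example, composing $x_1x_2y=1$ with $yz=1$, both starting from unit reserves, gives $h=1/(2-1/(x_1x_2))$ on the region $x_1x_2>1/2$.

**Valuations and states.** The state space of an AMM is closed and lies in the positive orthant, so every valuation attains a minimum on it. By Lemma 1, the normalized gradient $\pi_A(\mathbf a)=\boldsymbol\alpha/(\boldsymbol\alpha\cdot\mathbf 1)$ is therefore a continuous bijection from states to valuations with sum $1$. In particular, composites satisfy the expressivity and stability axioms of [1, §3.3].

The inverse of $\pi_A$ is also continuous. If valuations $\mathbf v_k\to\mathbf v>\mathbf 0$ have stable states $\mathbf a_k$ and $\mathbf a$, then $\mathbf v_k\cdot\mathbf a_k\le\mathbf v_k\cdot\mathbf a$. So the $\mathbf a_k$ are bounded, and each limit point is stable for $\mathbf v$ and equals $\mathbf a$. For AMMs $A,B$ on the same assets, $\pi_B^{-1}\circ\pi_A$ is thus a homeomorphism that preserves stable states, as in [1, §4].

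## 8 Related Work

The model, the operators and the composition theorem are due to Engel and Herlihy [1]. Their stability proofs add inequalities in coordinates, one operator at a time, and Lemma 2 is the common form of those calculations. They prove closure separately from stability.

The closest later treatment is that of Angeris, Chitra, Diamandis, Evans and Kulkarni [2, §1.2]. They model a market maker as a closed, convex, upward-closed set, and obtain very short composition rules from sums, nonnegative linear images and intersections. Diamandis and Angeris [3] extend that calculus to network flows. Our use of the set $K$ follows their viewpoint. Their rules assume less and conclude less: they do not give the smoothness, the strict convexity or the unique stable states asserted in [1].

Bhaskara et al. [4] and Cotton [5] combine cost-function market makers in parallel by infimal convolution. That operation optimizes the split of each trade, whereas the operator of [1] fixes it. Cotton defers serial composition in his setting to a companion paper, which we have not consulted. Apart from [1], we know of no earlier proof of the composition theorem in its smooth, strictly convex form.

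The individual tools are classical. Lemma 1 is the usual supporting-price inequality, and adding such inequalities is the argument behind the first welfare theorem [6]. The function $C$ is Luenberger's benefit function [7] with reference bundle $\mathbf 1$. Up to signs, it is also the cost function that Frongillo, Papireddygari and Waggoner [8] attach to a constant-function market maker. Our contribution is the reduction of both operators to one coupling, and the use of the rescaling (4) to derive closure from stability.

## 9 Conclusions

With a fixed basket and a fixed split, sequential and parallel composition of fee-free AMMs are the same construction. One inequality gives its stability, monotonicity and strict convexity, and also shows that the $2\times2$ determinant needed for smoothness is nonzero.

The proof shows where virtualization helps. Two price vectors can always be scaled to agree on one hidden basket, but in general not on two independent hidden assets. We have not treated fees, range-restricted AMMs, or networks in which several hidden flows are optimized jointly.

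## References

[1] D. Engel and M. Herlihy. Composing networks of automated market makers. *3rd ACM Conference on Advances in Financial Technologies*, 2021. arXiv:2106.00083.

[2] G. Angeris, T. Chitra, T. Diamandis, A. Evans and K. Kulkarni. The geometry of constant function market makers. arXiv:2308.08066, 2023.

[3] T. Diamandis and G. Angeris. The convex geometry of network flows. arXiv:2408.12761, 2024.

[4] A. Bhaskara et al. A general theory of liquidity provisioning for prediction markets. Preprint, 2023.

[5] P. Cotton. Non-convex market makers: Coherence without convexity, friction, and parallel composition. arXiv:2611.00502, 2026.

[6] A. Mas-Colell, M. D. Whinston and J. R. Green. *Microeconomic Theory*. Oxford University Press, 1995.

[7] D. G. Luenberger. Benefit functions and duality. *Journal of Mathematical Economics* 21 (1992), 461–481.

[8] R. Frongillo, M. Papireddygari and B. Waggoner. An axiomatic characterization of CFMMs and equivalence to prediction markets. arXiv:2302.00196, 2023.
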